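# Sharp constants for a many armed bandit type problem

Claude

*Autonomous unpublished manuscript*

Write $e_1,\dots,e_K$ for the canonical basis of $\mathbf R^K$ (the *arms*) and $\Delta$ for its convex hull, and fix a continuous map $f=(f_1,\dots,f_K):\Delta\to\mathbf R^K$. A *strategy* is a sequence $X=(X_1,X_2,\dots)$ of arms. Arm $i$ pays $f_i$, evaluated at the frequencies of the past choices. Set

$$\bar X_n=\frac{X_1+\dots+X_n}{n},\qquad y_n=\langle X_{n+1},f(\bar X_n)\rangle,$$

$$Q(X)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n y_k,\qquad Q^*=\max_{x\in\Delta}\langle x,f(x)\rangle .$$

Benaïm and Ben Arous (2003) showed that $Q^*$ is the best payoff of an IID strategy, and that $Q(X)\le Q^*$ for every $X$ when $K=2$. Their Theorem 4 gives the same conclusion for any $K$ if $f$ has a *gradient structure*, meaning that $f_i-f_j=\partial_iU-\partial_jU$ on $\Delta$ for some smooth $U$ and all $i,j$. Pagès (2005) found an elementary proof. For $K\ge3$, Benaïm and Ben Arous also gave examples with $Q(X)>Q^*$. Neither paper bounds the excess, which leaves the question:

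*By how much can IID play be beaten?*

For nonnegative payoffs and three or more arms, the exact factor is the dimension of the space in which the payoff vectors lie.

**Theorem 1.** *Let $E\subset\mathbf R^K$ be a subspace of dimension $r\ge1$ spanned by nonnegative vectors, and let $C=E\cap\mathbf R_+^K$.*

(a) *If $f$ takes its values in $C$, then $Q(X)\le r\,Q^*$ for every $X$. In particular $Q(X)\le KQ^*$ whenever $f\ge0$.*

(b) *If $K\ge3$, then for every such $E$ and every $\epsilon>0$ there are a real analytic $f:\Delta\to C$ and a strategy $X$ with $Q^*\le1+\epsilon$ and $Q(X)\ge r-\epsilon$.*

(c) *If $K\ge3$, the supremum of $Q(X)-Q^*$ over all strategies and all continuous $f:\Delta\to[0,1]^K$ is $1-1/K$.*

Thus the best constant for nonnegative payoffs is $1$ with two arms, $3$ with three arms, $4$ with four, and so on. A second bound uses the regularity of $f$ and does not depend on the number of arms.

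**Theorem 2.** *Let $\phi:[0,1]\to[0,1]$ be continuous with $\phi(1)=1$. Consider maps $f\ge0$ such that*

$$f_i(tx+(1-t)x')\ge\phi(t)f_i(x)\qquad\text{for all } i,\ t\in[0,1],\ x,x'\in\Delta. \tag{1}$$

(a) *For every such $f$ and every $X$,*

$$Q(X)\le Q^*\Big/\int_0^1\phi(t)\,dt .$$

(b) *For $\phi(t)=t^d$, with $d\geq1$ an integer, the factor in (a) is $d+1$. For $\phi(t)=e^{-\lambda(1-t)}$, with $\lambda>0$, it is $\lambda/(1-e^{-\lambda})$. Both are best possible when $K$ is unrestricted.*

The first case of (b) covers homogeneous polynomials of degree $d$ with nonnegative coefficients, which describe an opponent reacting to a random sample of $d$ past actions. The second covers logit fictitious play.

Section 1 draws the consequences for repeated games. Section 2 proves the upper bounds, and Section 3 constructs the examples showing that they cannot be improved.

## 1. Logit fictitious play

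Consider a repeated $K\times m$ game with simultaneous moves. The payoff matrices are $A$ for player 1 and $B$ for player 2. **Throughout this section $A$ has nonnegative entries.** Put

$$a_j(x)=\sum_i x_iA_{ij},\qquad b_j(x)=\sum_i x_iB_{ij}.$$

Let $X_n$ be the action of player 1 at time $n$. Player 2 uses a continuous *fictitious-play type strategy*: for some continuous $\Psi$, her action at time $n+1$ is drawn from the distribution $\Psi(\bar X_n)$. The standard example (see Fudenberg and Levine, 1998) is the *logit rule* with noise level $\eta>0$,

$$\Psi^\eta_j(x)=\frac{e^{b_j(x)/\eta}}{\sum_l e^{b_l(x)/\eta}} .$$

Set $f=A\Psi$. Whatever behavior strategy player 1 uses, her payoff at time $n+1$ differs from $y_n$ by a bounded martingale difference. So the lower limit of her average payoff is almost surely $Q(X)$. We compare

$$W(\Psi)=\sup_X Q(X)\qquad\text{and}\qquad v(\Psi)=Q^*=\max_{x\in\Delta}\langle x,A\Psi(x)\rangle .$$

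These coincide in $2\times2$ games (Benaïm and Ben Arous, 2003, Theorem 3). To state what happens in larger games, let

$$\omega(B)=\max_{i,i',j,l}\,(B_{ij}-B_{il}-B_{i'j}+B_{i'l}).$$

**Theorem 3.**

(i) *If $A$ has rank $r$, then $W(\Psi)\le r\,v(\Psi)$ for every continuous $\Psi$. For $K\ge3$ and $1\le r\le K$, this constant is best possible among games with $K$ rows and rank $r$, even for logit rules.*

(ii) *If $\lambda=\omega(B)/\eta>0$, then*

$$W(\Psi^\eta)\le\frac{\lambda}{1-e^{-\lambda}}\,v(\Psi^\eta).$$

*For each $\lambda>0$, this constant is best possible when the size of the game is unrestricted.*

*Proof:* The inequality in (i) is Theorem 1(a), with $E$ the column space of $A$. For (ii), write $1/\Psi^\eta_j=\sum_l e^{(b_l-b_j)/\eta}$. Replacing $x$ by $tx+(1-t)x'$ increases each $b_l-b_j$ by at most $(1-t)\omega(B)$. Hence $f=A\Psi^\eta$ satisfies (1) with $\phi(t)=e^{-\lambda(1-t)}$, and Theorem 2(a) applies. The games proving optimality are given in Section 3. **QED**

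For small noise the usual benchmark is the *Stackelberg value*

$$V=\max\{a_j(x):\ x\in\Delta,\ b_j(x)=\max_l b_l(x)\}.$$

Braverman, Mao, Schneider and Weinberg (2018) and Deng, Schneider and Sivan (2019) showed that static commitment can be beaten, over a known finite horizon, against learners who favor historically good actions. The latter paper also considers cyclic policies. Guruganesh et al. (2024) proved that, for linear contracts, no fixed advantage can be kept over an unbounded range of horizons. The criterion $Q$ likewise asks for an advantage at all large horizons, and the next theorem determines how large it can be.

Let $s(B)$ be the dimension of the subspace of $\mathbf R^K$ spanned by $\mathbf 1=(1,\dots,1)$ and the differences of columns of $B$. Thus $s(B)-1$ is the number of linear statistics of $x$ to which player 2 reacts. A closely related dimension is proposed by Overman (2026) in connection with computational questions.

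**Theorem 4.**

(i) *In every game with $A\geq0$,*

$$\limsup_{\eta\to0}W(\Psi^\eta)\le\min\{\operatorname{rank}A,\ s(B)\}\,V .$$

*If $s(B)\le2$, the left side is at most $V$.*

(ii) *Given integers $r\ge1$, $s\ge3$ and a number $\epsilon>0$, there is a game with $A\geq0$, $\operatorname{rank}A\le r$, $s(B)\le s$ and $V\le1+\epsilon$, in which $W(\Psi^\eta)\ge\min\{r,s\}-\epsilon$ for all small $\eta$.*

*Proof:* Fix $V'>V$ and a column $j$. The compact convex set

$$\big\{\big(a_j(x)-V',\ (b_j(x)-b_l(x))_{l\ne j}\big):x\in\Delta\big\}$$

does not meet $\mathbf R^m_+$. So some linear form with nonnegative coefficients is negative on it. By compactness the first coefficient can be made positive, and then scaled to $1$. This gives numbers $\mu_{jl}\ge0$ with

$$A_{ij}\le\tilde A_{ij}:=V'+\sum_{l\ne j}\mu_{jl}(B_{il}-B_{ij})\qquad\text{for all } i.$$

The matrix $\tilde A$ is nonnegative and has rank at most $s(B)$. Let $\tilde f=\tilde A\Psi^\eta$, let $\tilde Q^*$ be its best IID payoff, and put $M=\max_j\sum_{l\neq j}\mu_{jl}$. Since $\max_l b_l-b_j\le-\eta\log\Psi^\eta_j$, and the entropy of $\Psi^\eta(x)$ is at most $\log m$,

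$$v(\Psi^\eta)\le\tilde Q^*\le V'+M\eta\log m .$$

In particular

$$\limsup_{\eta\to0}v(\Psi^\eta)\le V. \tag{2}$$

Apply Theorem 1(a) to $f$ and to $\tilde f\ge f$, then let $\eta\to0$ and $V'\to V$. This proves the first assertion of (i).

If $s(B)\le2$, there is a vector $\ell$ such that the differences of columns of $B$, and the columns of $\tilde A$, are combinations of $\mathbf 1$ and $\ell$. Then

$$\tilde f_i(x)=F(\langle\ell,x\rangle)+\ell_i\,G(\langle\ell,x\rangle)$$

with $F$ and $G$ smooth. This is a gradient structure, with $U(x)=\int_0^{\langle\ell,x\rangle}G$. The theorem of Benaïm and Ben Arous gives $W(\Psi^\eta)\le\tilde Q^*$, which completes (i). Part (ii) is proved in Section 3. **QED**

## 2. Proof of the upper bounds

Both proofs bound the logarithmic average

$$\bar Q(X)=\limsup_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac{y_k}{k}.$$

As in Pagès (2005), one returns to $Q$ by an Abel summation. With $S_k=y_1+\dots+y_k$,

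$$\sum_{k=1}^n\frac{y_k}{k}=\frac{S_n}{n}+\sum_{k=1}^{n-1}\frac1{k+1}\,\frac{S_k}{k},$$

so that $Q(X)\le\bar Q(X)$.

### Proof of Theorem 1(a)

Although $f$ need not have a potential, the cone $C$ supplies one. For $w\in(0,\infty)^K$ let

$$\chi(w)=\int_C e^{-\langle w,c\rangle}\,dc,$$

where $dc$ is Lebesgue measure on $E$. The integral is finite because $C\subset\mathbf R^K_+$, and positive because $C$ has interior points in $E$. The function $\chi$ is nonincreasing in each coordinate, and $\chi(tw)=t^{-r}\chi(w)$.

This is the characteristic function of the cone (Vinberg, 1963), whose logarithm serves as a barrier in convex optimization (Güler, 1996). The translation argument below is akin to the volume argument of Blum and Kalai (1999) for universal portfolios. Logarithmic bounds for related sums, with unspecified constants, appear in online row sampling (Woodruff and Yasuda, 2023). Here we need the exact constant.

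**Lemma 1.** *For all $w\in(0,\infty)^K$, $a\in C\setminus\{0\}$ and $1\le i\le K$,*

$$\frac{\chi(w)}{\chi(w+e_i)}\ge1+\frac{a_i}{\langle w,a\rangle}.$$

*Proof:* We may assume $a_i>0$. Let $\xi$ be a random point of $C$ with density $e^{-\langle w,c\rangle}/\chi(w)$. For $t\ge0$ the translate $ta+C$ is contained in $C$, and a change of variables shows that it has probability $e^{-t\langle w,a\rangle}$. On this translate $\xi_i\ge ta_i$. Hence $\xi_i$ stochastically dominates $a_i\tau$, where $\tau$ is exponential with rate $\langle w,a\rangle$. Therefore

$$\frac{\chi(w+e_i)}{\chi(w)}=\mathbf E\,e^{-\xi_i}\le\mathbf E\,e^{-a_i\tau}=\frac{\langle w,a\rangle}{\langle w,a\rangle+a_i}.$$

**QED**

Fix $q>Q^*$. Let $D=\max_x\sum_i f_i(x)$ and $w_k=\mathbf 1+k\bar X_k$. Then

$$w_{k+1}=w_k+X_{k+1},\qquad\langle w_k,f(\bar X_k)\rangle\le kq+D .$$

Lemma 1 with $a=f(\bar X_k)$ gives

$$\frac{\chi(w_k)}{\chi(w_{k+1})}\ge1+\frac{y_k}{kq+D}.$$

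When $f(\bar X_k)=0$ this holds by monotonicity. Multiplying these inequalities,

$$\prod_{k=1}^n\Big(1+\frac{y_k}{kq+D}\Big)\le\frac{\chi(w_1)}{\chi(w_{n+1})}\le\frac{\chi(\mathbf 1)}{\chi((n+2)\mathbf 1)}=(n+2)^r .$$

The $y_k$ are bounded, so the logarithm of the $k$-th factor is $y_k/(kq)+O(k^{-2})$. Thus $\bar Q(X)\le rq$, and it remains to let $q\to Q^*$. **QED**

### Proof of Theorem 2(a)

For $k<n$ we have $\bar X_n=\frac kn\bar X_k+(1-\frac kn)x'$ with $x'\in\Delta$. By (1) and nonnegativity,

$$Q^*\ge\langle\bar X_n,f(\bar X_n)\rangle=\frac1n\sum_{k=0}^{n-1}\langle X_{k+1},f(\bar X_n)\rangle\ge\frac1n\sum_{k=1}^{n-1}\phi(k/n)\,y_k .$$

Fix an integer $M\geq2$, divide by $n$ and sum over $n\le MN$. Dropping nonnegative terms, we obtain

$$Q^*(1+\log(MN))\ge\sum_{k=1}^N\frac{y_k}{k}\,I_k,\qquad I_k=k\sum_{n=k+1}^{Mk}\frac{\phi(k/n)}{n^2}.$$

The $I_k$ are Riemann sums converging to $\int_1^M\phi(1/u)u^{-2}du=\int_{1/M}^1\phi$. Dividing by $\log N$ and letting $N\to\infty$ gives $Q^*\ge\bar Q(X)\int_{1/M}^1\phi$. Now let $M\to\infty$. **QED**

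## 3. Three or more arms

### A short cycle

In the first example the player pulls the arms in turn, in blocks of geometrically growing length. Her frequencies then travel around $K$ edges of a small simplex. When $K\ge3$ these edges are distinct, so the current frequency reveals which arm is being pulled. When $K=2$ the two edges coincide.

**Proposition 1.** *Let $K\ge3$, let $p\in\Delta$ have positive coordinates, let $c^1,\dots,c^K\in\mathbf R^K_+$ and let $\epsilon>0$. Let $A$ be the $K\times2K$ matrix with columns $c^1,\dots,c^K,0,\dots,0$. There are a matrix $B$ and a strategy $X$ such that, for all small $\eta$ and $f=A\Psi^\eta$,*

$$\max\{V,Q^*\}\le\max_i\langle p,c^i\rangle+\epsilon,\qquad Q(X)\ge\sum_i p_ic^i_i-\epsilon .$$

*Proof:* Put $u_0=0$ and $u_i=p_1+\dots+p_i$. Let $\theta$ be the 1-periodic function equal to $e_i$ on $[u_{i-1},u_i)$. For a small $h>0$, to be fixed below, define

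$$X_1=e_1,\qquad X_{n+1}=\theta(h^{-1}\log n).$$

For a 1-periodic step function $g$ set

$$g_h(u)=\int_0^\infty he^{-ht}g(u-t)\,dt=\int_0^1\frac{he^{-ht}}{1-e^{-h}}\,g(u-t)\,dt .$$

The second expression shows that $g_h\to\int_0^1g$ uniformly as $h\to0$. For fixed $h$, the function $t\mapsto g(h^{-1}\log t)$ has $O(\log n)$ jumps in $[1,n]$. Comparing the sum with an integral, we get

$$\frac1n\sum_{k=1}^n g(h^{-1}\log k)=g_h(h^{-1}\log n)+o(1). \tag{3}$$

In particular $\bar X_n=\theta_h(h^{-1}\log n)+o(1)$.

*The game.* Let $z_i=\theta_h(u_i)\in\Delta$, so that $z_0=z_K$. For $u_{i-1}\le u\le u_i$,

$$\theta_h(u)=e_i+e^{-h(u-u_{i-1})}(z_{i-1}-e_i). \tag{4}$$

Taking $u=u_i$ expresses $e_i$ as a combination of $z_{i-1}$ and $z_i$. Hence $z_1,\dots,z_K$ is a basis of $\mathbf R^K$. Let $\beta_1,\dots,\beta_K$ be the coordinate forms of this basis, with $\beta_0=\beta_K$. They sum to $1$ on $\Delta$. Define $B$ through the linear forms

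$$b_i=\beta_{i-1}+\beta_i,\qquad b_{K+i}=-(K-1)\beta_i,\qquad 1\le i\le K .$$

*The static payoffs.* Suppose that a column $i\le K$ is a best reply to $x\in\Delta$, and let $\mu=-\min_l\beta_l(x)$. Comparison with the last $K$ columns gives

$$(K-1)\mu\le b_i(x)\le1+(K-2)\mu .$$

So $\mu\le1$. It follows that $\sum_{l=1}^K|\beta_l(x)|\le2K+1$ and

$$\|x-p\|\le(2K+1)\max_l\|z_l-p\| .$$

The right side tends to $0$ with $h$, because $\int_0^1\theta=p$. The last $K$ columns pay player 1 nothing. Hence $V\le\max_i\langle p,c^i\rangle+\epsilon/2$ for small $h$. Once $h$ is fixed, (2) gives the bound on $Q^*$ for small $\eta$.

*The payoff of $X$.* Choose closed intervals $J_i\subset(u_{i-1},u_i)$ with

$$\sum_i|J_i|\,c^i_i>\sum_i p_ic^i_i-\epsilon .$$

Let $g$ be the 1-periodic function equal to $c^i_i$ on $J_i$ and to $0$ elsewhere in $[0,1)$. Fix $h$ so small that the bound on $V$ holds and $\min g_h>\sum_ip_ic^i_i-\epsilon$.

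For $u\in J_i$, formula (4) places $\theta_h(u)$ strictly between $z_{i-1}$ and $z_i$. At such a point $b_i=1$, while $b_j\le0$ for $j>K$. For $j\le K$ with $j\ne i$, the pairs $\{j-1,j\}$ and $\{i-1,i\}$ differ modulo $K$, because $K\ge3$. So $b_j<1$, and $i$ is the unique best reply. By compactness,

$$\alpha_\eta:=\min_i\min_{u\in J_i}\Psi^\eta_i(\theta_h(u))\longrightarrow1\qquad(\eta\to0).$$

For fixed $\eta$, uniform continuity of $\Psi^\eta$ and nonnegativity of $A$ give

$$y_k\ge\alpha_\eta\,g(h^{-1}\log k)-o(1).$$

By (3), $Q(X)\ge\alpha_\eta\min g_h$, which is the required bound when $\eta$ is small. **QED**

### Proof of Theorem 1(b) and (c)

The cone $C$ is polyhedral, pointed and of dimension $r$. It therefore has a strictly decreasing chain of faces

$$C=F_1\supset F_2\supset\dots\supset F_{r+1}=\{0\}.$$

Every face is obtained from $C$ by setting some coordinates to zero. So for each $l\le r$ there are a coordinate $i_l$ vanishing on $F_{l+1}$ and a vector $a^l\in F_l$ with $a^l_{i_l}>0$. Then $a^l_{i_j}=0$ for $j<l$. In particular the $i_l$ are distinct and the $a^l$ are linearly independent.

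Let $p\in\Delta$ be proportional to $\delta^l$ at $i_l$ and to $\delta^{r+1}$ at any remaining coordinates. Put $c^{i_l}=a^l/\langle p,a^l\rangle$, and $c^i=0$ for the remaining $i$. Then $\max_i\langle p,c^i\rangle=1$, while

$$\sum_ip_ic^i_i=\sum_{l=1}^r\frac{p_{i_l}a^l_{i_l}}{\langle p,a^l\rangle}\longrightarrow r\qquad(\delta\to0).$$

Proposition 1 now gives (b), since $A\Psi^\eta$ is real analytic with values in $C$.

The game just built has $K$ rows, $\operatorname{rank}A=r$ and $s(B)\le K$. This proves optimality in Theorem 3(i). Taking $K=s$ and $\dim E=\min\{r,s\}$ proves Theorem 4(ii).

For (c), part (a) gives $Q(X)-Q^*\le(1-1/K)Q(X)\le1-1/K$. Conversely, apply Proposition 1 with $p$ uniform and $c^i=e_i$. Then $f_i=\Psi_i^\eta\in[0,1]$, $Q^*\le1/K+\epsilon$ and $Q(X)\ge1-\epsilon$. **QED**

### A long cycle

The second example has many arms, each of which is nearly forgotten before it is used again. Let $T_{ij}$ be the fractional part of $(i-j)/K$, and set $\sigma_j(x)=\sum_ix_iT_{ij}\in[0,1]$.

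**Proposition 2.** *Let $K\ge9$, let $\phi:[0,1]\to\mathbf R$ be $C^2$, nondecreasing and convex, and let $f_j=\phi\circ\sigma_j$. Then $Q^*\le\int_0^1\phi$, and some strategy has $Q(X)\ge\phi(1-3/\sqrt K)$.*

*Proof:* We have $T_{jj}=0$ and $T_{ij}+T_{ji}=1$ for $i\ne j$, so we can count as Landau (1953) does for the scores of a tournament. If a set $J$ has mass $\mu$ under $x$, then

$$\sum_{j\in J}x_j\sigma_j(x)\le\frac{\mu^2}{2}+\mu(1-\mu).$$

For $c\in[0,1]$, the choice $J=\{j:\sigma_j(x)>c\}$ yields

$$\sum_jx_j(\sigma_j(x)-c)^+\le\mu(1-c)-\frac{\mu^2}2\le\frac{(1-c)^2}2=\int_0^1(u-c)^+du .$$

Since

$$\phi(u)=\phi(0)+\phi'(0)u+\int_0^1(u-c)^+\phi''(c)\,dc$$

with $\phi'(0)\ge0$ and $\phi''\ge0$, it follows that $\sum_jx_j\phi(\sigma_j(x))\le\int_0^1\phi$.

Now let $h=K^{-1/2}$ and $\nu_n=\lfloor h^{-1}\log n\rfloor$. Take $X_1=e_1$, and $X_{n+1}=e_j$ where $j\equiv\nu_n$ modulo $K$. Fix $n$ and this $j$. For $1\le k<n$ put $d_k=\nu_n-\nu_k$. The arm $X_{k+1}$ contributes to $n\sigma_j(\bar X_n)$ the fractional part of $-d_k/K$, which is at least

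$$1-\mathbf 1_{\{d_k=0\}}-d_k/K .$$

The equality $d_k=0$ forces $k>ne^{-h}$, so it holds for at most $nh$ values of $k$. Also $d_k\le1+h^{-1}\log(n/k)$, and $\sum_{k\le n}\log(n/k)\le n$. Therefore

$$\sigma_j(\bar X_n)\ge1-\frac1n-h-\frac{1+h^{-1}}K\ge1-\frac3{\sqrt K}-\frac1n .$$

As $y_n=\phi(\sigma_j(\bar X_n))$, the bound on $Q(X)$ follows. **QED**

### Proof of Theorem 2(b)

Both $t^d$ and $e^{-\lambda(1-t)}$ are smooth, nondecreasing and convex, and satisfy $\phi(tu)\ge\phi(t)\phi(u)$ on $[0,1]^2$. Since $\sigma_j(tx+(1-t)x')\ge t\sigma_j(x)$, the payoffs of Proposition 2 satisfy (1). Letting $K\to\infty$ proves Theorem 2(b).

It remains to realize the second case by a logit rule, as Theorem 3(ii) requires. Take $\eta=1/\lambda$ and the $K\times(K+1)$ game

$$B_{ij}=T_{ij}\quad(j\le K),\qquad B_{i,K+1}=R,\qquad A_{ij}=e^{\lambda(R-1)}\mathbf 1_{\{i=j\}} .$$

For distinct $j,l\le K$, the number $T_{ij}-T_{il}$ lies in $(-1,1)$ and is congruent to $(l-j)/K$ modulo $1$. It is negative at $i=j$ and positive at $i=l$. So it takes exactly two values, and they differ by $1$. Differences with the last column vary by less than $1$. Hence $\omega(B)=1$ and $\omega(B)/\eta=\lambda$. As $R\to\infty$,

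$$(A\Psi^\eta)_j=\frac{e^{\lambda(R-1)}\,e^{\lambda\sigma_j}}{e^{\lambda R}+\sum_{l\le K}e^{\lambda\sigma_l}}\longrightarrow e^{-\lambda(1-\sigma_j)}$$

uniformly on $\Delta$. Both $Q(X)$ and $Q^*$ are continuous under uniform convergence of $f$. Letting $R\to\infty$ and then $K\to\infty$ completes the proof. **QED**

**Remarks:**

• Theorem 2 has an additive form that needs no sign condition. If each $f_i$ is $L$-Lipschitz for the distance $\frac12\|x-x'\|_1$, with $L>0$, then

$$Q(X)\le Q^*+L/2 .$$

Indeed, for large $c$ the payoffs $f_i+c$ satisfy (1) with $\phi(t)=e^{-\lambda(1-t)}$ and $\lambda=L/(c+\min_{i,x}f_i(x))$. Hence $Q(X)+c\le(1+\lambda/2+O(\lambda^2))(Q^*+c)$, and we let $c\to\infty$. Proposition 2 with $\phi(t)=Lt$ shows that $1/2$ is the best constant valid for all $K$.

• Theorem 1(a) has no analogue for the upper limit of the average payoff, even in rank one. Take $K=2$, $f_1(x)=1/(x_1+\delta)$ and $f_2=0$, so that $Q^*\le1$. Pull arm 2 until a time $n$ at which the frequency of arm 1 is negligible, then pull arm 1 for $n$ steps, and repeat with ever longer waits. The upper limit is at least $\frac12\int_0^1(u+\delta)^{-1}du$, which is unbounded as $\delta\to0$.

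• The two constants of Theorem 3 are sharp separately. We have not determined the best constant when the rank and $\lambda$ are both prescribed.
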